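\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Loss}{\mathcal L}

\begin{document}
\title{Where a Transformer Forgets: A Sharp Threshold for Information Loss at Residual Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A PreNorm Transformer with $L$ blocks can identify distinct states only at its $2L$ residual merges. We determine which merges destroy information about a continuous input, for ReLU Transformers with a fixed number of tokens and heads and growing width $d$. At every parameter value, an attention merge destroys $O(\log d)$ nats. At Gaussian initialization, every feed-forward merge after the first destroys exponentially little, uniformly in depth.

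The first feed-forward merge has a sharp threshold in the ratio $\beta$ of branch gain to token scale. For $\beta<1$, fixed-point iteration recovers the token with overwhelming probability, even when the branch is not a contraction. For $\beta>1$, the merge destroys $\Theta(d)$ nats and no receiver recovers its input with vanishing relative error. This lower bound holds for every suitably normalized input law with a Gaussian component, however small, provided the first attention branch has small gain. Its proof shows that the corner of the ReLU keeps the entropy of the output strictly below the value predicted by the Jacobian determinant.
\end{abstract}

\noindent\textbf{Keywords:} Transformers, residual stream, information loss, invertibility, folding entropy, phase transition.

\section{Introduction}

Take two different states entering a Transformer and follow both through its depth. A PreNorm block acts in two stages,
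\[
X\xrightarrow{\ \mathrm{id}+\text{attention}\ }U\xrightarrow{\ \mathrm{id}+\text{feed-forward}\ }X^+ .
\]
\citet{rosario} showed that the complete states can become equal only at these two merges, because the bypass keeps them apart at every finer cut. Hence $L$ blocks contain at most $2L$ identification events. That theorem says where identification is possible. It leaves open whether typical states are identified, at which merges, and at what cost in information.

We answer these questions for ReLU Transformers at initialization. The cost is the conditional entropy $\Loss$ of the input given the exact, noiseless final state. Let $d$ be the width. For each token entering the first feed-forward branch, let $\beta$ be the gain of the branch divided by the scale of the token. Let $\mathcal N(b)$ be the expected number of tokens with $\beta\ge b$. Under the hypotheses of Theorem~\ref{thm:main}, for any $\beta_-<1<\beta_+$,
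\[
\boxed{\;c\,d\,\mathcal N(\beta_+)-o(d)\ \le\ \Loss\ \le\ C\,d\,\mathcal N(\beta_-)+CL\log d.\;}
\]
Only one of the $2L$ merges can lose an amount proportional to the width, and it begins to do so at $\beta=1$.

Several lines of work concern the invertibility of networks. \citet{nikolaou} prove that analytic Transformers almost surely separate the finitely many prompts of bounded length. Their argument does not apply to a continuum of inputs, such as image patches or soft prompts. \citet{behrmann} invert residual blocks whose branches are contractions. With the usual hidden width $4d$, the certificate given by the product of operator norms requires $\beta<0.16$. For a single expanding ReLU layer without a bypass, the injectivity threshold is a threshold in width \citep{puthawala,maillard,xie}.

Gain one is familiar as the onset of chaos in random recurrent networks \citep{sompolinsky}, and as the point where the \emph{expected} number of equilibria of related systems becomes exponential \citep{wainrib,fyodorov}. An expected count gives no lower bound for a typical fiber, and we use entropy instead. Entropies of random networks were computed by \citet{gabrie} and \citet{chenxia} for chains of layers with noisy outputs. We adapt the interpolation method of that literature to a branch that rejoins its own input, and compare the resulting bound with a noiseless determinant.

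Part~I holds at all parameter values, including trained ones. Part~II concerns initialization. The numbers of tokens and heads are fixed throughout, and the activation is the ReLU.

\part{Identifications at Arbitrary Parameters}

\section{The loss at a merge is a conditional entropy}

Write $h$ for differential entropy and $\mathsf H$ for Shannon entropy. The letters $Z,Z'$ denote independent standard Gaussian vectors.

\begin{definition}[Loss]
A locally Lipschitz map $T:\R^p\to\R^p$ is \emph{at most $D$-to-one} if $\det DT\neq0$ almost everywhere and, after a null set is removed from the domain, every fiber has at most $D$ points. If $X$ has a density, the \emph{loss} of $T$ is
\[
\Loss(T;X):=\mathsf H(X\mid TX)\le\log D .
\]
\end{definition}

If $X$ has density $p$, the area formula gives $TX$ the density $q(y)=\sum_{Tx=y}p(x)/|\det DT(x)|$. The normalized summands are the conditional probabilities of the preimages. Taking logarithms gives
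\begin{equation}\label{eq:fold}
\boxed{\;\Loss(T;X)=h(X)+\E\log|\det DT(X)|-h(TX)\;}
\end{equation}
whenever the first two terms are finite. This is the folding entropy of \citet{ruelle} and the information loss of \citet{geiger}. The chain rule gives
\[
\Loss(T'T;X)=\Loss(T;X)+\Loss(T';TX),
\]
so the loss of a network is the sum of the losses of its merges. When weights are random, every entropy is computed for fixed weights and then averaged.

We also use the continuity of smoothed entropy \citep[cf.][]{polyanskiy}. For random vectors $A,A'$ in $\R^p$,
\begin{equation}\label{eq:cont}
|h(A+\sqrt\sigma Z)-h(A'+\sqrt\sigma Z)|\le\bigl(p\,\E|A-A'|^2/\sigma\bigr)^{1/2}.
\end{equation}
Indeed, along $Y_t=A+t(A'-A)+\sqrt\sigma Z$ the derivative of $h(Y_t)$ is $\sigma^{-1/2}\,\E\bigl[\E[Z\mid Y_t]\cdot(A'-A)\bigr]$.

\section{Attention identifies only polynomially many states}

Let $\Pi$ be the centering projection on $\R^d$ and fix $\varepsilon>0$. LayerNorm is
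\[
N(x)=\varrho(x)^{-1/2}\,\Pi x,\qquad \varrho(x)=\varepsilon+|\Pi x|^2/d .
\]
It is a block of the radial projection of $(\Pi x,\sqrt{\varepsilon d})$ onto the sphere of radius $\sqrt d$. Hence
\begin{equation}\label{eq:LN}
|N(x)-N(x')|\le\bigl(\varrho(x)\varrho(x')\bigr)^{-1/4}|x-x'| .
\end{equation}
On states $X=(x_1,\dots,x_n)$, an attention merge with $n_h$ heads is
\[
\mathsf A(X)_i=x_i+\sum_{a,j}p_{aij}M_aN(x_j)+b .
\]
Here $p_{ai\cdot}$ is the softmax, over the sources allowed by the mask, of scores $\ell_{aij}$ that are polynomials of degree at most two in $N(x_i),N(x_j)$. A feed-forward merge applies $F(x)=x+V(WN(x)+b')_++b''$ to each token, with $m$ hidden units. LayerNorm gains and shifts are absorbed in these coefficients.

Put $s_j=\varrho(x_j)^{-1/2}$ and call $\pi(X)=(p_{aij}s_j)$ the \emph{pattern}. Then
\begin{equation}\label{eq:frozen}
\mathsf A(X)=(I+M_{\pi(X)})X+b,
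\end{equation}
where the matrix $M_\pi$ is linear in $\pi$. All the nonlinearity passes through a number of scalars that does not depend on $d$.

\begin{theorem}[Finite fibers]\label{thm:finite}
At every parameter value, an attention merge is at most $(2d)^{C}$-to-one, where $C$ depends only on $n$ and $n_h$. The map $F$ is at most $2^m(2d+2)$-to-one.
\end{theorem}

We use the bound of \citet{khovanskii}: a system of $k$ polynomial equations of degree at most $D$ in $z_1,\dots,z_k,e^{z_1},\dots,e^{z_k}$ has at most $2^{k(k-1)/2}D^k(1+kD)^k$ nondegenerate real solutions.

\begin{proof}
The map $\mathsf A$ is analytic and $\mathsf A-\mathrm{id}$ is bounded. It is therefore onto by Brouwer's theorem, as observed by \citet{jiang}. By Sard's theorem $\det D\mathsf A$ is not identically zero. Neither is $\det(I+M_{\pi(X)})$, which tends to one as all centered tokens grow. Remove the zero sets of these two analytic functions.

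Fix an output $Y$. Let $z=(s,\ell)$ list the scales and scores, let $\Phi(X)$ be its value at $X$, and put $\Psi(z)=(I+M_{\pi(z)})^{-1}(Y-b)$. Distinct remaining preimages of $Y$ give distinct solutions of $z=\Phi\Psi(z)$. At such a solution $D\mathsf A=(I+M_\pi)(I-D\Psi\,D\Phi)$. Hence $\det(I-D\Phi\,D\Psi)\ne0$ and the solution is nondegenerate.

The relation $z=\Phi(X)$ is defined by $s_j^2\varrho(x_j)=1$ and by the formulas for $\ell_{aij}$ in terms of $s_i\Pi x_i$ and $s_j\Pi x_j$. These equations have an invertible triangular derivative in $z$, so using them preserves nondegeneracy. Substitute $X=\Psi(z)$ by Cramer's rule and clear the nonvanishing denominators. This gives a square system of at most $n+n^2n_h$ equations of degree $O(d)$ in $z$ and $e^{\ell}$. Khovanskii's bound proves the first claim.

For each of the $2^m$ sets of active units, $F$ agrees with an analytic map $x+MN(x)+b$. The same two determinants vanish only on null sets. A remaining preimage of $y$ is $(I+sM\Pi)^{-1}(y-b)$. After denominators are cleared, $s^2\varrho(x)=1$ is a polynomial equation for $s$ of degree at most $2d+2$. It is nontrivial because it fails at $s=0$.
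\end{proof}

Thus no such Transformer erases a continuous coordinate, and states with a density keep a density. An attention merge loses $O(\log d)$ nats. For a feed-forward merge the theorem allows a loss of order $m$.

\part{Identifications at Initialization}

\section{One merge carries the extensive loss}

Fix a gain $\gamma>0$ and a hidden width $m=\kappa d$ with $\kappa\ge4$. Each feed-forward merge is
\[
F(x)=x+V\phi(x),\qquad \phi(x)=\sqrt2\,\gamma\,(WN(x))_+,\qquad W_{ij}\sim\mathcal N(0,1/d),\quad V_{ij}\sim\mathcal N(0,1/m).
\]
The \emph{effective gain} at a token is
\[
\boxed{\;\beta(x)=\gamma\,\varrho(x)^{-1/2}.\;}
\]
Query, key and value weights are arbitrary and deterministic. Each attention output projection has i.i.d.\ centered Gaussian entries of any variance, possibly zero, and no output bias. All random entries are independent.

The input $X$ has a density and is independent of the weights. We assume that, for some constant $\varrho_0>\max(\varepsilon,\gamma\sqrt\varepsilon)$, all its tokens satisfy $\varrho(x_i)\ge\varrho_0$ except with exponentially small probability. Let $U=(u_i)$ be the state entering the first feed-forward merge, and put
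\[
\mathcal N(b)=\E\,\#\{i:\beta(u_i)\ge b\}.
\]

The lower bound needs two further conditions, with constants $\tau,K>0$.
\begin{enumerate}[label=(S\arabic*)]
\item $X=X'+\sqrt\tau Z$, where $X'$ is any random state with $|X'|\le K\sqrt d$.
\item In the first attention merge, the score coefficients are at most $d^K$ in size. The stacked values are $W^VN(x_j)$, where $W^V$ has at most $d$ rows. The output projection $O$ has entry variance $\alpha^2/d$, with $6\alpha\sqrt n\,\|W^V\|\le\sqrt{\varrho_0}$.
\end{enumerate}
Some condition like (S1) is necessary, since a density can be concentrated on a ball where the network is injective. Condition (S2) ensures that the first attention merge does not flatten the Gaussian component. It includes the case $O=0$.

\begin{theorem}[Location and threshold of information loss]\label{thm:main}
Fix $\beta_-<1<\beta_+$. There are $c,C>0$, independent of the width $d$ and the depth $L$, with the following properties.
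\begin{enumerate}[label=(\roman*)]
\item Every attention merge loses at most $C\log d$.
\item Every feed-forward merge after the first loses at most $Ce^{-cd}$.
\item The loss $\Loss_1$ of the first feed-forward merge satisfies $\Loss_1\le Cd\,\mathcal N(\beta_-)+C$.
\item Under (S1) and (S2), $\Loss_1\ge cd\,\mathcal N(\beta_+)-o(d)$.
\end{enumerate}
\end{theorem}

For example, take standard Gaussian tokens, $\gamma\sqrt\varepsilon<1$, and a zero output projection in the first attention merge. At fixed depth the whole Transformer loses $O(\log d)$ nats if $\gamma^2<1+\varepsilon$, and $\Theta(d)$ nats if $\gamma^2>1+\varepsilon$. In the second case the typical input shares its exact output with many others, in the sense that the expected logarithm of the size of its fiber is of order $d$.

The next three sections analyze one merge. Section~\ref{sec:assembly} proves the theorem.

\section{Below the threshold, iteration undoes the merge}

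We use two facts about Gaussian matrices. The first is the elementary case of the conditioning method of \citet{bolthausen}. Suppose independent matrices with i.i.d.\ centered Gaussian entries are applied to a succession of vectors, each determined by the earlier answers. Orthonormalize the queries to each matrix as they arrive. Then the answers to the orthonormalized queries are independent Gaussian vectors, and on the orthogonal complements the matrices are fresh Gaussian matrices. This follows by induction from rotation invariance. We call it the \emph{query principle}.

The second follows an argument of \citet{sankar}.

\begin{lemma}\label{lem:smin}
Let $V$ have at most $d$ rows and i.i.d.\ $\mathcal N(0,1/m)$ entries, and let $B$ be independent of $V$. Then $J=I+VB$ satisfies
\[
\Prb\bigl(\|J^{-1}\|>1+s\|V\|\bigr)\le d^{3/2}m^{1/2}/s .
\]
\end{lemma}
\begin{proof}
The polynomial $\det J$ equals one at $V=0$, so $J$ is almost surely invertible. Let $v_i$ be row $i$ of $V$ and let $\nu$ be a unit normal to the other rows of $J$. Column $i$ of $BJ^{-1}$ is $B\nu/(\nu_i+v_i\cdot B\nu)$, and $\nu$ is independent of $v_i$. Its norm exceeds $s/\sqrt d$ with probability at most $\sqrt{md}/s$. Take a union bound and use $J^{-1}=I-VBJ^{-1}$.
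\end{proof}

\begin{theorem}[Inversion]\label{thm:invert}
Fix $\beta_-<1$ and $\varrho_1>\varepsilon$. Let $x$ be a fixed token with $\beta(x)\le\beta_-$ and $\varrho(x)\ge\varrho_1$. Starting from $x^0=y=F(x)$, set
\[
x^{t+1}=y-V\phi(x^t).
\]
There are $\mu<1$ and $c,C>0$, independent of $x$ and $d$, such that with probability at least $1-Ce^{-cd}$,
\[
\boxed{\;|x^t-x|\le C\mu^t\sqrt d\qquad(0\le t\le cd),\;}
\]
and $x$ is the unique preimage of $y$ nearest to $x^{\lfloor cd\rfloor}$.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. Let $G$ be an $m\times j$ standard Gaussian matrix and fix $u\in\R^j$. If $j\le c(\eta)d$, then with exponentially small failure probability
\begin{equation}\label{eq:half}
|(Gu')_+-(Gu)_+|\le(1+C\eta)\sqrt{m/2}\,|u'-u|\qquad\text{whenever } e^{-d}\le|u'-u|\le2\sqrt d .
\end{equation}
To see this, note that $(z_+-z'_+)^2+((-z)_+-(-z')_+)^2\le(z-z')^2$. For one $u'$, the squared coordinates on the left of \eqref{eq:half} are therefore subexponential with mean at most $|u'-u|^2/2$. Bernstein's inequality gives failure probability $e^{-c\eta^2m}$. A set of $Cd(C/\eta)^{j}$ points approximates every admissible $u'$ to within $\eta|u'-u|$. A union bound and $\|G\|\le2\sqrt m$ give \eqref{eq:half}.

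The iteration queries $W$ at $N(x),N(x^0),\dots$ and $V$ at $\phi(x),\phi(x^0),\dots$. Stop after $cd$ steps with $c$ small. By the query principle, the following hold outside an exponentially small event.
\begin{itemize}
\item Inequality \eqref{eq:half} holds for $\sqrt d\,W$ on the span of its queries, with $u=N(x)$.
\item On the span of its queries, $V$ has norm at most $(1+\eta)\sqrt{d/m}$.
\item Every $x^t-x$ lies in the span of at most $cd+2$ independent Gaussian vectors. After centering, this span is nearly orthogonal to $\Pi x$, so $\varrho(x^t)\ge(1-\eta)\varrho(x)$.
\item $\|V\|,\|W\|\le C$.
\end{itemize}
Since $x^{t+1}-x=V(\phi(x)-\phi(x^t))$, these facts and \eqref{eq:LN} give
\[
|x^{t+1}-x|\le\max\bigl\{(1+C\eta)\beta(x)\,|x^t-x|,\ Ce^{-d}\bigr\}.
\]
Also $|x^0-x|\le C\sqrt d$. This proves the geometric bound for small $\eta$ and $c$. For large $d$ the final error is at most some $\delta=e^{-c_1d}$.

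Outside another exponentially small event, every coordinate of $WN(x)$ exceeds $\delta^{1/3}$ in absolute value, and $\|DF(x)^{-1}\|\le\delta^{-1/3}$ by Lemma~\ref{lem:smin}. On the ball of radius $2\delta$ about $x$ no unit then changes sign, and $DF$ varies by $O(\delta)$. So $F$ is injective on that ball, which proves the last claim.
\end{proof}

The iteration is that of \citet{behrmann}. It converges here without a global contraction because it explores only a small subspace, on which the branch has its typical gain. The map $y\mapsto x^t$ is $C^t$-Lipschitz. Hence the input is also accessible to the bounded receivers considered by \citet{rosario}: a fixed Lipschitz budget $\Lambda$ gives error $O(\Lambda^{-c}\sqrt d)$ at all large widths.

\section{The merge expands volume when the gain exceeds one}

Put $k=\kappa/2\ge2$ and
\[
R(t)=\beta^2\,t\,\frac{k-1+t}{k},\qquad \lambda(\beta)=\frac12\int_0^1\log_+R(t)\,dt .
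\]
Then $\lambda$ is continuous and vanishes for $\beta\le1$. For $\beta\ge1$ let $w\in(0,1]$ solve $R(w)=1$. Direct integration gives
\begin{equation}\label{eq:lambda}
2\lambda(\beta)=2(w-1)-\log w+k\log(w\beta^2).
\end{equation}

\begin{proposition}[Volume expansion]\label{prop:det}
Uniformly over tokens $x$ with $\Pi x\ne0$,
\[
\E\log|\det DF(x)|\ge d\,\lambda(\beta(x))-o(d).
\]
\end{proposition}

\begin{proof}
By passing to subsequences we may assume $\beta(x)\to\beta$. For a standard Gaussian $g$ and real $b,s$,
\begin{equation}\label{eq:logs}
\E\log|b+sg|\ge\log|s|-C,\qquad \E\log|1+sg|\ge-C\min(1,|s|).
\end{equation}

\emph{Removing the normalization.} Let $\hat x=\Pi x/|\Pi x|$ and $E=\{\mathbf 1,\hat x\}^\perp$. We have $DF(x)\mathbf 1=\mathbf 1$, and $DN(x)=\varrho(x)^{-1/2}I$ on $E$. The determinant is affine in the Gaussian row $\hat x^\top V$. When that row is zero, it is the determinant of the compression to $E$. The active set depends only on $W\hat x$. By \eqref{eq:logs} it therefore suffices to treat
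\[
\det(I+aV_1W_1),\qquad a=\sqrt2\,\beta(x),
\]
where $V_1$ and $W_1$ are independent Gaussian matrices with the original entry variances, outer dimension $d-2$, and inner dimension $m'\sim\mathrm{Bin}(m,\frac12)$.

\emph{Gain below one.} Consider more generally outer dimension $d'$ and inner dimension $m'$. Add the hidden units one at a time, and let $J=I+T$ be the current matrix. The next unit, with column $v$, multiplies the determinant by a factor of conditional law $\mathcal N(1,a^2|J^{-1}v|^2/d)$. By \eqref{eq:logs} the expected log determinant is always at least $-Cm$. This lets us discard the event on which the binomial variable is not $kd+o(d)$.

Suppose now that $a^2(m'/d)(d'/m)$ stays below a constant less than one. The query principle gives $|T^tv|\le\mu^t|v|$ for all $t\le t_0=\lceil\log^2d\rceil$, with some $\mu<1$ and with probability tending to one uniformly over the units. Write
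\[
J^{-1}v=\sum_{t<t_0}(-T)^tv+J^{-1}(-T)^{t_0}v .
\]
By Lemma~\ref{lem:smin}, $|J^{-1}v|$ is bounded in probability. Each factor then contributes at least $-o(1)$, and the expected log determinant is at least $-o(d)$. This settles $\beta<1$.

\emph{Gain at least one.} Fix $w'\in(0,w)$ and put $j=\lfloor(1-w')d\rfloor$. We have
\[
\det(I+aV_1W_1)=\det\begin{pmatrix}I&aV_1\\-W_1&I\end{pmatrix}.
\]
Start from a unit vector $e_0$. Let $\alpha_if_i$ be the component of $W_1e_i$ orthogonal to $f_0,\dots,f_{i-1}$. Let $\alpha'_ie_{i+1}$ be the component of $V_1f_i$ orthogonal to $e_0,\dots,e_i$. Here $e_i,f_i$ are unit vectors. By the query principle, $d\alpha_i^2\sim\chi^2_{m'-i}$ and $m\alpha_i'^2\sim\chi^2_{d-3-i}$.

Order the basis as $e_0,f_0,\dots,e_j,f_j$, followed by the two orthogonal complements. The first $2j+1$ columns of the block matrix vanish below the subdiagonal. The entry in position $(e_0,f_j)$ is an independent $\mathcal N(0,a^2/m)$ variable, and its cofactor is
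\[
\pm\,\alpha_j\prod_{i<j}(a\alpha_i\alpha_i')\cdot\det(I+aV'W'),
\]
where $V',W'$ are the fresh compressions to the complements. Their squared gain tends to $R(w')<1$, so the previous step applies to them. Moreover $\E\log(a\alpha_i\alpha'_i)=\frac12\log R(1-i/d)+o(1)$. The first inequality of \eqref{eq:logs} gives the lower bound $\frac d2\int_{w'}^1\log R-o(d)$. Let $w'\uparrow w$.
\end{proof}

The constant $\lambda$ is the one predicted by the Brown measure formula of \citet{haagerup}. Hessenberg reduction was used for Gaussian determinants by \citet{taovu}.

\section{Above the threshold, entropy falls short of volume}

If $F$ were injective, \eqref{eq:fold} would force it to raise entropy by at least $d\lambda-o(d)$. We show that it raises entropy by strictly less.

The tool is an inequality that replaces a Gaussian matrix by scalar channels. Let $\theta$ and $\omega$ be independent standard Gaussian vectors, with $\theta$ known and $\omega$ unknown. Let $A\in\R^{d_1}$ and $H\in\R^{d_2}$, with $d_1,d_2\asymp d$, be locally Lipschitz functions of $(\theta,\omega)$ whose derivatives grow at most polynomially. Assume that $|H|/\sqrt d$ and the operator norm of $D(A,H)$ have all moments bounded uniformly in $d$. Put $\rho=\E|H|^2/d_2$. Let $\Gamma$ be an independent $d_1\times d_2$ matrix with i.i.d.\ $\mathcal N(0,1/d_2)$ entries. Let $\chi:\R\to\R$ be $C^2$ with bounded first and second derivatives, acting coordinatewise. With further independent standard Gaussian vectors $\xi,g$, observe
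\[
Y=\chi\Bigl(A+\sqrt s\,\Gamma H+\sqrt v\,\xi+\sqrt{(1-s)\rho-v}\;g\Bigr)+Z,\qquad S=\sqrt{rd_1/d_2}\;H+Z' ,
\]
and define $\mathcal I(s,v,r)=d_1^{-1}I(\omega,\xi;\,Y,S\mid\theta,\Gamma,g)$.

\begin{lemma}[Interpolation inequality]\label{lem:interp}
For $0<v<\rho$ and bounded $r_0\ge0$,
\[
\mathcal I(1,0,r_0)\le\sup_{0\le r\le\|\chi'\|_\infty^2}\bigl\{\mathcal I(0,v,r_0+r)-vr/2\bigr\}+o(1).
\]
The error depends only on the stated bounds.
\end{lemma}

\noindent\emph{Proof in Appendix~\ref{app:interp}.} The vectors $A$ and $H$ may depend on the same unknown. This is what allows a bypass.

\begin{theorem}[Entropy deficit]\label{thm:deficit}
Fix $\tau,K>0$ and $\beta_1>1$. There is $c>0$ such that for every $\eta>0$ there is $\sigma>0$ with the following property. For all large $d$ and all $|\bar x|\le K\sqrt d$, the token $x=\bar x+\sqrt\tau\,\omega$ satisfies
\[
\boxed{\;h(F(x)+\sqrt\sigma Z)-h(x)\le d\,\bigl(\lambda(\beta)+\eta-c\,\mathbf 1\{\beta\ge\beta_1\}\bigr),\qquad \beta^2=\frac{\gamma^2}{\varrho(\bar x)+\tau}.\;}
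\]
\end{theorem}

\begin{proof}
Translation along $\mathbf 1$ commutes with $F$, so take $\bar x$ centered. Consider a sequence along which $|\bar x|^2/d+\tau\to\rho_x$, and let $\beta$ denote the limiting gain. We show that
\begin{equation}\label{eq:goal}
\lim_{\sigma\downarrow0}\ \limsup_{d\to\infty}\ \frac{h(F(x)+\sqrt\sigma Z)-h(x)}{d}\le\lambda(\beta),\quad\text{with strict inequality if }\beta>1 .
\end{equation}
The smoothed entropy increases with $\sigma$, and $\rho_x$ ranges over a compact interval. Extracting subsequences therefore turns \eqref{eq:goal} into the uniform statement.

\emph{Removing the two matrices.} By \eqref{eq:cont} we may replace $\phi(x)$ by $a(Wx)_+$, with $a=\sqrt2\beta$, at a cost $o(d)$. Fix small $u>0$ and $y>\sigma$. Apply Lemma~\ref{lem:interp} with
\[
\theta=\sqrt d\,W,\quad \Gamma=V,\quad A=x,\quad H=a(Wx)_+,\quad \chi(z)=z/\sqrt\sigma,\quad v=y-\sigma,\quad r_0=0 .
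\]
At $s=0$ the unknown $\xi$ contributes $\frac12\log(y/\sigma)$, and $Y$ shows $x$ through noise of variance $y$. Thus
\[
\frac1d\,h(F(x)+\sqrt\sigma Z)\le\frac12\log(2\pi ey)+\sup_{0\le r\le1/\sigma}\Bigl\{I_r-\frac{r(y-\sigma)}2\Bigr\}+o(1),
\]
where $I_r=d^{-1}I\bigl(x;\ x/\sqrt y+Z,\ \sqrt{r/\kappa}\,a(Wx)_++Z'\mid W\bigr)$.

Apply the lemma again with
\[
\Gamma=W,\quad A=0,\quad H=x,\quad \chi(z)=\sqrt{r/\kappa}\,az_+,\quad v=u,\quad r_0=1/(\kappa y).
\]
This $\chi$ is allowed after a uniform smooth approximation, whose effect on both sides is controlled by \eqref{eq:cont}. At $s=0$ the two observations are independent. Bound each scalar ReLU channel by the Gaussian channel of the same variance. With
\[
\mathsf v(b)=\Var\,(b+\xi)_+,\qquad b=g\sqrt{\rho_x/u-1},\qquad \zeta=ru\beta^2/k,
\]
where $\xi,g$ are now scalar, we obtain
\[
2I_r\le\kappa\,\E\log(1+\zeta\mathsf v(b))+\sup_{t\ge0}\bigl\{\log(1+\tau/y+\tau t)-ut\bigr\}+o(1).
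\]
The supremum is at most $\log(\tau/u)-1+u/\tau+u/y$.

Take $y=u/w$, with $w$ as in \eqref{eq:lambda} if $\beta>1$ and $w=1$ otherwise. Since $b$ is symmetric and $h(x)=\frac d2\log(2\pi e\tau)$, twice the upper limit in \eqref{eq:goal} is at most
\begin{equation}\label{eq:bound}
w-1-\log w+\frac u\tau+k\sup_{\zeta\ge0}\Bigl\{G_u(\zeta)-\Bigl(1-\frac\sigma y\Bigr)\frac{\zeta}{w\beta^2}\Bigr\},
\end{equation}
where
\[
G_u(\zeta)=\E\log\bigl[(1+\zeta\mathsf v(b))(1+\zeta\mathsf v(-b))\bigr].
\]

\emph{The leading order is the determinant.} The function $G_u$ is concave and at most $2\log(1+\zeta)$. As $u\to0$ it tends to $\log(1+\zeta)$, locally uniformly. For $\beta\le1$, \eqref{eq:bound} therefore tends to $0$ as $u\to0$ and $\sigma/y\to0$. For $\beta>1$ the limiting supremum is attained only at
\[
\zeta_*=w\beta^2-1=\frac{1-w}{k-1+w}\in(0,1),
\]
where $\zeta_*<1$ uses $k\ge2$. The limit of \eqref{eq:bound} is then
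\[
w-1-\log w+k\Bigl(\log(w\beta^2)-1+\frac1{w\beta^2}\Bigr)=2\lambda(\beta),
\]
by \eqref{eq:lambda} and $k/(w\beta^2)=k-1+w$.

\emph{The corner gives a deficit of order $\sqrt u$.} For fixed $b$ put
\[
p=\Prb(b+\xi>0),\qquad D=\E(b+\xi)_+\;\E(-b-\xi)_+>0 .
\]
Gaussian integration by parts gives $\mathsf v(b)=p-D$ and $\mathsf v(-b)=1-p-D$. Let $c_j$ be the normalized Hermite coefficients of $\xi\mapsto(b+\xi)_+$. The derivative of this function is an indicator, so $\sum_{j\ge1}jc_j^2=p$ and $\sum_{j\ge2}jc_j^2=p(1-p)$. Hence
\[
2D=2\sum_{j\ge2}(j-1)c_j^2\ge p(1-p)>\mathsf v(b)\mathsf v(-b).
\]
For $0\le\zeta\le1$ it follows that
\[
(1+\zeta\mathsf v(b))(1+\zeta\mathsf v(-b))\le1+\zeta-\zeta\bigl(2D-\mathsf v(b)\mathsf v(-b)\bigr).
\]
The last bracket is positive for all $b$ and bounded below for $|b|\le1$, an event of probability at least $c\sqrt u$. Thus $G_u(\zeta)\le\log(1+\zeta)-c\sqrt u$ on $[\zeta_*/2,1]$. By concavity, the supremum in \eqref{eq:bound} is attained in this interval once $u$ and $\sigma/y$ are small. Therefore \eqref{eq:bound} is at most
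\[
2\lambda(\beta)-c\sqrt u+u/\tau+C\sigma/y .
\]
Choose $u$ small and then let $\sigma\to0$.
\end{proof}

The two powers of $u$ explain why the transition occurs exactly at one. At resolution $\sqrt u$, a fraction of order $\sqrt u$ of the hidden units have an undetermined sign. Each carries less information than its slope predicts. The input law distinguishes nearby preimages only at order $u/\tau$, which cannot compensate for any fixed $\tau>0$.

\section{From one merge to the complete Transformer}\label{sec:assembly}

\subsection{The first block pushes every later block below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
Part (i) is Theorem~\ref{thm:finite}.

Reveal the weights in order and follow one token. Given the past, each merge adds an isotropic centered Gaussian vector. The function $|z|^{3-d}$ is superharmonic on $\mathbf 1^\perp$, so $|\Pi x|^{3-d}$ is a nonnegative supermartingale. From any point on, the probability that $|\Pi x|$ ever falls to $1-\eta$ times its current value is at most $(1-\eta)^{d-3}$, whatever the depth.

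At the first feed-forward merge, $|\phi(u)|^2/m$ concentrates at $\gamma^2(1-\varepsilon/\varrho(u))$. Outside an exponentially small event,
\[
\varrho(F(u))\ge(1-\eta)\bigl(\gamma^2+\varrho(u)-\varepsilon\gamma^2/\varrho(u)\bigr).
\]
Since $\varrho_0^2>\varepsilon\gamma^2$, a small $\eta$ gives constants $\beta'<1$ and $\varrho_1>\varepsilon$ with the following property. Outside an event of probability $Ce^{-cd}$, every token has $\varrho\ge\varrho_1$ at all depths, and $\beta\le\beta'$ at all depths after the first block.

A feed-forward merge acts tokenwise, so its loss is at most the sum of the losses of the token marginals. The entering token is independent of the weights of that merge. If the decoder of Theorem~\ref{thm:invert} fails with probability $p_e$, then Fano's inequality and Theorem~\ref{thm:finite} bound the loss for that token by
\[
h_2(p_e)+p_e\log\bigl(2^m(2d+2)\bigr),
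\]
where $h_2$ is the binary entropy. After the first block $p_e\le Ce^{-cd}$. In the first block $p_e\le\Prb(\beta(u_i)\ge\beta_-)+Ce^{-cd}$.
\end{proof}

\subsection{The first attention merge preserves the deficit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Call $X$ \emph{good} if $\min_i\varrho(x_i)\ge\varrho_0$ and $|X|\le C\sqrt d$. Call $O$ good if $\|O\|\le3\alpha$. Both hold with probability $1-o(1)$. When they do, (S2) and Jensen's inequality give
\[
\|M_{\pi(X)}\|\le\|O\|\,\|W^V\|\sqrt{n/\varrho_0}\le\tfrac12 .
\]

\emph{The pattern contributes little to the determinant.} By \eqref{eq:frozen}, $D\mathsf A$ differs from $I+M_\pi$ by a matrix of bounded rank. Hence $\det D\mathsf A=\Delta\cdot\det(I+M_\pi)$, where $\Delta$ is a determinant of bounded size. If $\alpha=0$ then $\Delta=1$. Otherwise fix a good $X$ and the direction of $O$, and regard $\Delta$ as a function of $t=\|O\|/(3\alpha)$. It is holomorphic for $|t|<2$, equals one at $0$, and is at most $d^C$ in modulus for $|t|\le7/4$. By Jensen's formula it has $O(\log d)$ zeros $t_j$ in $|t|\le3/2$. The Poisson--Jensen formula gives
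\[
\log_-|\Delta(t)|\le C\log d+\sum_j\log_-|t-t_j|\qquad(|t|\le1).
\]
Given the direction of $O$, the variable $t$ is a $\chi$ variable times a factor of at least $1/(3d)$, so its density is at most $3d$. The expectation of $\log_-|\Delta|$ over good $O$ is therefore $O(\log^2d)$.

\emph{Given an approximate pattern, the state is nearly Gaussian.} Partition the bounded set of patterns into cells of diameter $\delta$. Their number $N_\delta$ does not depend on $d$. Condition on $X'$, on a good $O$, and on the event $Q$ that $X$ is good and its pattern lies in a given cell. Conditioning can only decrease the loss. Discard the events $Q$ of conditional probability below $\delta/N_\delta$. The total discarded probability is at most $\delta+o(1)$.

Let $J=I+M_\pi$ for the pattern of one good state in the cell, and let $\tilde U\sim\mathcal N(JX',\tau JJ^\top)$. Conditioning the Gaussian $X$ on $Q$ changes its entropy by $O_\delta(\sqrt d)$. By the transport inequality of \citet{talagrand}, it moves its law by $O_\delta(1)$ in Wasserstein distance. On $Q$ we have $|U-JX|\le C\delta\sqrt d$. Thus the conditioned $U$ can be coupled to $\tilde U$ so that
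\begin{equation}\label{eq:near}
\E|U-\tilde U|^2\le C\delta^2d+o(d),\qquad h(U)\ge h(\tilde U)-C\delta d-o(d).
\end{equation}
The second inequality holds on average over $O$. It follows from \eqref{eq:fold}, part (i), and the bound on $\Delta$.

\emph{The deficit transfers.} Since $JJ^\top\succeq I/4$, write $\tilde U=\bar U+\frac12\sqrt\tau Z'$ with $\bar U$ independent of $Z'$. Given $\bar U$, the tokens are independent. Fix $1<\beta_1<\beta_2<\beta_+$ and $\eta>0$, and apply Theorem~\ref{thm:deficit} to each token with variance $\tau/4$. The event that $\bar U$ is too large has probability $o(1)$, and on it the conditional entropy is still $O(d)$. Using $I(\bar U;F(\tilde U)+\sqrt\sigma Z)\le I(\bar U;\tilde U)$, we obtain
\[
h(F(\tilde U)+\sqrt\sigma Z)\le h(\tilde U)+d\sum_i\E\bigl[\lambda(\beta(\tilde u_i))+\eta-c\,\mathbf 1\{\beta(\tilde u_i)\ge\beta_2\}\bigr]+o(d).
\]
By \eqref{eq:cont} and \eqref{eq:near},
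\[
h(F(U))\le h(F(U)+\sqrt\sigma Z)\le h(F(\tilde U)+\sqrt\sigma Z)+C\delta d/\sqrt\sigma+o(d).
\]
Insert these bounds and Proposition~\ref{prop:det} into \eqref{eq:fold}. The coupling makes $\beta(u_i)-\beta(\tilde u_i)$ of order $\delta$ in mean square, so the terms in $\lambda$ cancel up to a small error. The conditional loss is at least
\[
cd\sum_i\Prb\bigl(\beta(u_i)\ge\beta_+\mid X',O,Q\bigr)-\bigl(n\eta+\epsilon(\delta)+o(1)\bigr)d,
\]
where $\epsilon(\delta)\to0$ as $\delta\to0$ for fixed $\eta$. Average over the conditioning. Then let $d\to\infty$, $\delta\to0$ and $\eta\to0$, in that order.
\end{proof}

\subsection{The lost distinctions are macroscopic}

\begin{corollary}[No receiver repairs the loss]
Assume (S1), (S2) and $\liminf\mathcal N(\beta_+)>0$ for some $\beta_+>1$. There is $\eta>0$ such that, for large $d$, every measurable receiver $g$, even one that knows the weights, satisfies
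\[
\Prb\bigl(|g(F(U))-U|>\eta\sqrt d\bigr)\ge\eta .
\]
\end{corollary}
\begin{proof}
Suppose the probability is less than $\eta$, and predict the active units of $U$ by those of $g(F(U))$. An expected fraction $O(\sqrt\eta)$ of the preactivations lie within $\sqrt\eta$ of zero. When $g$ succeeds, a fraction $O(\eta)$ of them move by more than $\sqrt\eta$. The active sets therefore have conditional entropy at most $nm\,h_2(C\sqrt\eta)$. Given the active sets, each token has at most $2d+2$ candidates. Hence $\Loss_1\le nm\,h_2(C\sqrt\eta)+o(d)$, which contradicts Theorem~\ref{thm:main}(iv) for small $\eta$.
\end{proof}

\section{Conclusion}

The $2L$ merges of a PreNorm Transformer contribute very unequally to information loss. With a fixed number of tokens, attention is nonlinear through boundedly many scalars and loses $O(\log d)$ nats at any parameters. At initialization, the first feed-forward branch enlarges the stream enough to make every later one invertible on typical states. The remaining merge is undone by a simple iteration when $\beta<1$, and by no receiver when $\beta>1$.

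The same feed-forward weights can fall on either side of the threshold, depending on the scale of the tokens presented to them. This gives a quantitative instance of the context dependence described by \citet{rosario}. The results leave open the critical case $\beta=1$, smooth activations, contexts that grow with the width, a first attention branch of large gain, and the evolution of the loss under training.

\appendix
\section{Proof of the interpolation inequality}\label{app:interp}

The argument uses the adaptive interpolation of \citet{barbiermacris}. Its derivative identities parallel those of \citet{barbierglm} and \citet{chenxia} for generalized linear models.

Let $\langle\cdot\rangle$ denote conditional expectation given $(Y,S,\theta,\Gamma,g)$. Let $\mathsf p$ be the density of $(Y,S)$ given $(\theta,\Gamma,g)$, evaluated at the observations. Then $d_1\mathcal I=-\E\log\mathsf p+\text{const}$. With $\chi',\chi''$ evaluated at the true arguments, put
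\[
\psi_i=Z_i\chi'_i,\qquad \Xi=\sum_i\bigl[(Z_i^2-1)\chi_i'^2+Z_i\chi_i''\bigr],\qquad
\mathcal J=\frac{\E|\langle\psi\rangle|^2}{d_1},\qquad \mathcal M=\frac{\E|H-\langle H\rangle|^2}{d_2}.
\]
Then $0\le\mathcal J\le\|\chi'\|_\infty^2$. Realize $S$ as the endpoint of a Brownian motion with drift $H$. Increasing $r$ then enlarges the conditioning, so $\mathcal J$ is nondecreasing and $\mathcal M$ is nonincreasing in $r$. Below, $r$ stays in a bounded interval.

\subsection{Derivatives}

The gradient and Laplacian of the likelihood in the argument of $\chi$, divided by the likelihood, are $\psi$ and $\Xi$. For a known Gaussian parameter, the derivative of $\E\int\mathsf p\log\mathsf p$ with respect to its variance is
\[
\frac12\,\E\int\Bigl(\frac{|\nabla\mathsf p|^2}{\mathsf p}+(1+\log\mathsf p)\Delta\mathsf p\Bigr),
\]
with gradient and Laplacian taken in that parameter. For the unknown $\xi$ only the second term appears. Apply this to the terms in $\Gamma$, $\xi$ and $g$, and use the I--MMSE identity \citep{guo} for $r$. We get
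\begin{gather*}
\partial_v\mathcal I=\mathcal J/2,\qquad \partial_r\mathcal I=\mathcal M/2,\\
2d_1\,\partial_s\mathcal I=\rho\,\E|\langle\psi\rangle|^2-\frac{\E\|\langle\psi H^\top\rangle\|_F^2}{d_2}-\E\Bigl[(1+\log\mathsf p)\,\Xi\,\Bigl(\frac{|H|^2}{d_2}-\rho\Bigr)\Bigr].
\end{gather*}
Put $\mathcal E=\partial_s\mathcal I-\mathcal J\mathcal M/2$. We claim that, over any bounded interval of $r$,
\begin{equation}\label{eq:err}
\sup_{s,v}\int|\mathcal E(s,v,r)|\,dr\longrightarrow0 .
\end{equation}

\subsection{Concentration}

Write $(Y,S)=\Phi+\mathbf Z$, with $\Phi$ the noiseless observation and $\mathbf Z=(Z,Z')$. Let $\Phi'$ be the value of $\Phi$ at a posterior sample of $(\omega,\xi)$, and put $\mathbf Z'=(Y,S)-\Phi'$. The gradient of $\log\mathsf p$ in all the underlying standard Gaussian variables has norm at most
\[
\bigl\langle|\mathbf Z'|\,(1+\|D\Phi\|+\|D\Phi'\|)\bigr\rangle,
\]
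where only the sample is averaged. By Bayes' rule, the sample together with $\mathbf Z'$ has the law of the truth together with $\mathbf Z$. The Gaussian Poincar\'e inequality therefore gives $\Var\log\mathsf p\le Cd$. It also gives $\Var|H|^2+\Var|S|^2\le Cd$.

Given everything except $Z$, the variable $\Xi$ is centered with variance $O(d)$. So $1+\log\mathsf p$ may be centered in the last term of $2d_1\partial_s\mathcal I$, and that term is $O(\sqrt d)$ by Cauchy--Schwarz.

Let $\Sigma$ be the posterior covariance of $H$. Then
\[
\|\langle\psi H^\top\rangle-\langle\psi\rangle\langle H\rangle^\top\|_F^2\le\langle|\psi|^2\rangle\,\|\Sigma\|_F ,\qquad \E|\langle H\rangle|^2/d_2=\rho-\mathcal M .
\]
Hence
\begin{equation}\label{eq:two}
|\mathcal E|\le C\bigl(\E\|\Sigma\|_F^2/d^2\bigr)^{1/4}+C\Var\bigl(|\langle H\rangle|^2/d_2\bigr)^{1/2}+Cd^{-1/2}.
\end{equation}
Since $\partial_r\mathcal M=-(d_1/d_2^2)\,\E\|\Sigma\|_F^2$ and $\mathcal M$ is bounded, the first term has integral $O(d^{-1/4})$.

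For the second term, the log likelihood relative to a driftless Brownian motion is $\log\mathsf p+|S|^2/2$ up to a constant. By It\^o's formula, its increment from $r$ to $r+\delta$ equals
\[
\frac{d_1}{2d_2}\int_r^{r+\delta}|\langle H\rangle_{r'}|^2\,dr'
\]
plus a martingale increment of variance $O(\delta d)$. So this integral has variance $O(d)$. Also $\E|\langle H\rangle_{r'}-\langle H\rangle_r|^2=d_2(\mathcal M(r)-\mathcal M(r'))$. Therefore
\[
\E\Bigl|\frac{|\langle H\rangle_r|^2}{d_2}-(\rho-\mathcal M(r))\Bigr|\le\frac{C}{\delta\sqrt d}+C\bigl(\mathcal M(r)-\mathcal M(r+\delta)\bigr)^{1/2}.
\]
The integral of the right side in $r$ is at most $C/(\delta\sqrt d)+C\sqrt\delta$. Take $\delta=d^{-1/3}$. Since all moments of $|\langle H\rangle|^2/d_2$ are bounded, H\"older's inequality gives the same convergence for the second term of \eqref{eq:two}. This proves \eqref{eq:err}.

\subsection{The interpolation path}

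For $\eta\in[0,\eta_0]$, let $r_\eta$ be the maximal solution of
\[
r'(t)=\mathcal J(1-t,tv,r(t)),\qquad r(0)=r_0+\eta .
\]
Because $\mathcal J$ is nondecreasing in $r$, the comparison theorem gives $r_{\eta'}(t)-r_\eta(t)\ge\eta'-\eta$ for $\eta'>\eta$. By \eqref{eq:err}, the integral of $|\mathcal E|$ along the path, averaged over $\eta$, tends to zero for fixed $\eta_0$. Along the path,
\[
\frac{d}{dt}\,\mathcal I(1-t,tv,r_\eta(t))=-\frac{\mathcal J\mathcal M}2-\mathcal E+\frac{v\mathcal J}2+\frac{\mathcal M\mathcal J}2=\frac{v\,r_\eta'(t)}2-\mathcal E .
\]
Put $r=r_\eta(1)-r_0-\eta\in[0,\|\chi'\|_\infty^2]$. Integrating and using $0\le\partial_r\mathcal I\le\rho/2$, we obtain
\[
\mathcal I(1,0,r_0)\le\mathcal I(0,v,r_0+r)-\frac{vr}2+\frac{\rho\eta_0}2+\int_0^1|\mathcal E|\,dt .
\]
Bound the first two terms on the right by their supremum in $r$ and average over $\eta$. Letting $d\to\infty$ and then $\eta_0\to0$ proves Lemma~\ref{lem:interp}. \qed

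\end{document}
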